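# Rule Enforcing with Bounded Depth of Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that can prosecute only a few offenders can still collect many fines by prosecuting in a public order. This relies on a chain of reasoning: an offender pays because he expects those in front of him to pay. We determine how much can be collected when the chain is cut after $\ell$ steps. Offenders are risk neutral, have $w$ rounds to pay a fine $F$, and forget to act in each round independently with probability $0<p<1$. The authority makes no refunds and can start $k$ legal processes, each costing the offender $Q>F$. We prove that, after $\ell$ steps of eliminating actions that are never optimal, no mechanism guarantees expected voluntary payments above

$$kQ\sum_{j=1}^{\ell}\binom{w+j-1}{j}(1-p)^j .$$

The bound allows randomization, private messages and partial payments. For fixed $p$ and $Q/F$, enough offenders and $k\to\infty$, a queue followed by a lottery attains it up to a factor $1-o(1)$, uniformly in $w$ and $\ell$. In the same limit we find the optimum for every number of offenders and, for large populations, under per-round capacity and with arrivals.

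## 1 Introduction

We study how much strategic sophistication is needed to enforce a rule with scarce punishments. Consider a city with far more unpaid traffic fines than it can take to court. Sychrovský, Desai and Loebl [1] propose to place the offenders in a public queue and prosecute from the front. The first few offenders pay, which exposes the next few, and an avalanche follows. As the probability of forgetting to pay tends to zero, the equilibrium avalanche reaches arbitrarily far.

An offender far from the front pays only if he trusts the rationality of those before him, their trust in those before them, and so on. Experiments suggest that people take only a few such steps [2,3]. We therefore ask what $\ell$ steps guarantee, and how far another mechanism could improve on the queue.

### 1.1 Main Contribution

Let $q=1-p$ and

$$M_\ell(w)=\sum_{j=1}^{\ell}\binom{w+j-1}{j}q^j .$$

We show that, with many offenders and large capacity, each legal process can secure payments of $(1-o(1))\,Q\,M_\ell(w)$ at depth $\ell$, and no more than $Q\,M_\ell(w)$.

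Theorem 1 is the impossibility result. It holds for all parameter values and all mechanisms of Section 2.1. For mechanisms with a public history, it also bounds level-$\ell$ play started from nobody paying.

Theorem 3 gives the matching construction. The mechanism does not depend on $\ell$, $p$ or the number of offenders. With $K=kQ/F\ge k+1$, its relative loss is $O\big(\sqrt{\ln K/(qK)}\big)$, with an absolute constant.

As $p\to0$ we have $M_\ell(w)\to\binom{w+\ell}{\ell}-1$. Hence at any fixed depth the guaranteed avalanche stays bounded, and in this limit rounds and steps of reasoning are interchangeable. Either resource alone gives linear growth, while together they give exponential growth. Making $n\geq K$ offenders comply at once requires depth at least $n/K$ in any one-round mechanism. For $p\le1/2$ and large $K$, both the depth and the number of rounds can be $\log_2(n/K)+O(1)$ (Corollary 1).

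We then return to the games of [1]. For large populations, their $w$-Fines is within a factor depending only on $p$ and $Q/F$ of the optimum at every depth. With the other parameters fixed and $k\to\infty$, it can be improved by exactly the factor $Q/F$ (Proposition 1). Propositions 2 and 3 treat entering agents and the Division problem.

### 1.2 Related Work

The model of forgetful offenders comes from [1], which analyses equilibria. There the critical position is shown to grow at least linearly in $w$, which gives a quadratic gain from sorting $w$ times when $Q\gg F$ [1, Lemma 3 and Theorem 5]. In our terms these are the rates of depth one.

The closest other work is by Chassang, Del Carpio and Kapon [4,5]. They show that prioritized tax enforcement makes high collection the unique rationalizable outcome, and compare it with an upper bound over all mechanisms. The observation that informing agents of their current rank can substitute for steps of reasoning is theirs. Their static and their real-time arguments correspond roughly to the edges $w=1$ and $\ell=1$ of our formula. To our knowledge, neither the joint dependence on $w$ and $\ell$ nor a bound over all mechanisms at a given depth was known.

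Priority sanctions also appear in [6], and ranking agents to force a unique outcome in [7,8]. Diluting a threat until it just deters, as our lottery does, is a known idea [9,10]. Private ranks help in related contracting problems [11], which is why our bound allows private messages. Implementation under bounded depth is studied in general settings in [12,13].

## 2 Problem Definition

Informally, the authority commits to rules for informing agents, accepting payments and starting legal processes. We evaluate these rules by the least revenue consistent with $\ell$ steps of reasoning.

### 2.1 Round: One Step of a Mechanism

There are $n$ agents, a fine $F>0$, a legal cost $Q>F$ and a probability of ignorance $p\in(0,1)$. We number rounds **backwards**, so play starts in round $w$ and ends with round $1$. Each round has three phases.

1. The authority sends each agent a signal from a finite set. The signal includes a finite menu of nonnegative amounts. The menu contains $0$, and no amount in it takes the agent's total payment above $F$.
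2. The agents simultaneously choose *offers* from their menus. Each offer is independently lost with probability $p$, and otherwise it is paid. Only payments can be observed by anyone else.
3. The authority starts legal processes, each costing the affected agent $Q$.

A *mechanism* specifies the moves of the authority as random functions of the history. It is *public* if every signal reveals the whole history. Agents minimize the expected sum of their payments and legal costs. The *revenue* is the expected sum of payments, without legal costs.

Capacity is described by integers $k\ge1$ and $1=\kappa_1\le\dots\le\kappa_w$. At most $k\kappa_s$ processes may start in rounds $s,\dots,1$. Thus counting legal costs as revenue would add at most $k\kappa_wQ$. There are two main cases.

- *Pooled capacity*, $\kappa_s=1$, allows $k$ processes in total, at any time.
- *Per-round capacity*, $\kappa_s=s$, covers all mechanisms with at most $k$ processes per round.

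Throughout, $q=1-p$, $K=kQ/F$ and $\kappa_0=0$.

### 2.2 Depth of Reasoning

The *observation* of an agent consists of his signals, payments and legal costs so far. A strategy maps observations to distributions over offers. Fix the strategies $\pi_{-a}$ of the agents other than $a$. At an observation that can occur against $\pi_{-a}$, agent $a$ forms his belief about the history by Bayes' rule. Elsewhere, any belief consistent with the observation is allowed. An offer is *optimal against* $\pi$ if it begins a continuation strategy minimizing his expected further cost.

**Definition 1 (Depth).** Every offer has depth $0$. A profile has depth $\ell$ if, at every observation, it uses only offers of depth $\ell$. An offer has depth $\ell+1$ at an observation if it is optimal there against some profile of depth $\ell$.

This is iterated elimination of actions, and the justifying profile may vary with the observation. By induction, offers of every depth exist and depth $\ell+1$ implies depth $\ell$.

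**Definition 2 (Level).** In a public mechanism, the level-$0$ profile always offers $0$. A level-$\ell$ profile uses, at every history, offers optimal against one fixed level-$(\ell-1)$ profile.

Every level-$\ell$ profile has depth $\ell$.

### 2.3 Lottery: A Queue with Diluted Threats

**Definition 3 (Lottery).** Let $h$ be an integer with $k\le h<K$. In the public mechanism $\mathbb L(h)$, the agents stand in a queue in a fixed order and have the menu $\{0,F\}$. Those who pay leave. At the end of round $s$, the agents in the first $h(\kappa_s-\kappa_{s-1})$ places are *called* and also leave. The authority draws $k(\kappa_s-\kappa_{s-1})$ of these places uniformly at random and prosecutes their occupants. Agents who have left incur no further cost.

A called agent expects to lose $Q'=kQ/h>F$. We write $\epsilon=1-F/Q'=1-h/K$. With pooled capacity there is a single draw, after the last payments. With per-round capacity, $\mathbb L(k)$ has the rules of $w$-Fines [1].

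### 2.4 Avalanche Numbers

At depth one, the agents in the first $h\kappa_s$ places offer the fine in round $s$. At depth two, an agent foresees that their payments will move the queue forward in every remaining round. This suggests the following definition.

**Definition 4 (Avalanche numbers).** Let $\beta^0_s=0$ and

$$\beta_s^\ell=\kappa_s+q\sum_{u=1}^s\beta_u^{\ell-1}.\tag{1}$$

Put $D_w=n$ and $D_{s-1}=D_s-q\min(D_s,K\beta_s^\ell)$, and let $\Phi_\ell(n,K)=n-D_0$.

By induction on $\ell$,

$$\beta_s^\ell=\sum_{j=0}^{\ell-1}\binom{s+j-1}{j}q^j\quad\text{(pooled)},\qquad \beta_s^\ell=\sum_{j=0}^{\ell-1}\binom{s+j}{j+1}q^j\quad\text{(per-round)}.$$

We call the population *large* if $n\ge3K\sum_{s=1}^w\beta_s^\ell$. In that case $F\Phi_\ell(n,K)=kQq\sum_s\beta_s^\ell$, which equals

$$kQ\,M_\ell(w)\quad\text{(pooled)},\qquad kQ\sum_{j=1}^{\ell}\binom{w+j}{j+1}q^j\quad\text{(per-round)}.\tag{2}$$

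## 3 Analytic Solution

We first show that no mechanism guarantees more than $F\Phi_\ell(n,K)$. We then show when Lottery attains this value.

### 3.1 A Bound for All Mechanisms

**Lemma 1.** *An optimal offer is at most the agent's least expected further cost.*

*Proof.* Let $C(\nu)\ge\nu$ be his least expected further cost if he pays $\nu$ in the current round, this payment included. Offering $\nu$ costs $qC(\nu)+pC(0)$. If $\mu$ is optimal, then $C(\mu)\le C(0)$. His least cost is therefore $qC(\mu)+pC(0)\ge C(\mu)\ge\mu$. ∎

Consequently, if all agents respond to the same profile, their offers add up to at most the total cost under that profile.

**Theorem 1.** *Every mechanism has, for every $\ell\ge0$, a profile of depth $\ell$ in which the expected sum of offers in each round $s$ is at most $kQ\beta_s^\ell$. Its revenue is at most $F\Phi_\ell(n,K)$. In a public mechanism, every level-$\ell$ profile satisfies these bounds.*

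*Proof.* Let $A_s(\pi)$ be the expected sum of offers in round $s$. We prove the following claim by induction on $\ell$, and for fixed $\ell$ by induction on $r$.

> Every profile $\pi$ of depth $\ell$ can be changed in rounds $r,\dots,1$ so that it keeps depth $\ell$ and satisfies $A_s\le kQ\beta_s^\ell$ for all $s\le r$.

For $\ell=0$, let everybody offer $0$ in these rounds. For $r=0$ there is nothing to prove.

Let $\ell,r\ge1$. Since $\pi$ also has depth $\ell-1$, the claim for $(\ell-1,r)$ yields a profile $\pi'$ of depth $\ell-1$ that agrees with $\pi$ before round $r$. Under $\pi'$, the expected total cost of all agents in rounds $r,\dots,1$ is at most

$$k\kappa_rQ+q\sum_{u=1}^r kQ\beta_u^{\ell-1}=kQ\beta_r^\ell.\tag{3}$$

Change $\pi$ in round $r$ so that at every observation the agent makes an offer optimal against $\pi'$. These offers have depth $\ell$. By Lemma 1, at each observation of positive probability the offer is at most the agent's conditional expected further cost under $\pi'$.

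The history preceding these offers has the same distribution under both profiles. Averaging over observations and summing over agents, we get $A_r\le kQ\beta_r^\ell$ from (3). Now apply the claim for $(\ell,r-1)$, which leaves $A_r$ unchanged. This proves the claim, and $r=w$ gives the required profile.

In a public mechanism, induction on $\ell$ shows that the level-$\ell$ offers sum to at most $kQ\beta_r^\ell$ at *every* history of round $r$. Indeed, (3) holds for the level-$(\ell-1)$ profile conditionally on that history, and Lemma 1 applies.

Finally, let $Fd_s$ be the expected unpaid debt when $s$ rounds remain. Offers cannot exceed the debt, so $d_{s-1}\ge d_s-q\min(d_s,K\beta_s^\ell)$. The right side increases with $d_s$, and $d_w=n$. Hence $d_0\ge D_0$. ∎

### 3.2 Lottery Attains the Bound

The difficulty is that an agent may wait and watch the queue. Waiting hurts only if he then forgets in every round until he is called, which may have probability $p^{s-1}$. His chance of escaping has to be smaller than this, so a law of large numbers is not enough for a bound uniform in $w$.

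We use the following coupling. Attach an independent coin with success probability $q$ to each round and place in the queue. It decides whether an offer made there is paid. Let $S_u(j)$ count the successes in the first $j$ places in round $u$. We write $B(N,q)$ for a binomial variable.

**Lemma 2.** *Let $y_s^\ell\ge0$ be reals with $y_s^0=0$, and let $N_s^\ell=\sum_{u=1}^s\lceil y_u^{\ell-1}\rceil$. Suppose that for all $\ell\ge1$ and $1\le s\le w$,*

$$\mathbb P\big[h\kappa_s+B(N_s^\ell,q)<y_s^\ell\big]\le\frac{\epsilon p^{s-1}}{s(s+1)}.\tag{4}$$

*Then in round $s$ of $\mathbb L(h)$, an agent with fewer than $y_s^\ell$ agents in front of him has $F$ as his only offer of depth $\ell$.*

*Proof.* We prove a stronger statement by induction on $\ell$. Take any history of round $s$ at which $a$ has fewer than $y_s^\ell$ agents in front of him, and let the others follow a profile of depth $\ell-1$. If $a$ pays nothing in round $s$, then whatever he does later, his expected further cost is at least

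$$F+\frac{Q'\epsilon p^{s-1}}{s+1}.\tag{5}$$

Paying costs exactly $F$, so (5) implies the lemma under any belief. For $\ell=0$ the statement is empty.

Let $\ell\ge1$. Call an agent *exposed* in round $u$ if he starts it with fewer than $y_u^{\ell-1}$ agents in front of him. By induction, exposed agents other than $a$ offer $F$. Exposure is possible only if $\ell\ge2$. In that case the profile also has depth $\ell-2$, so the induction hypothesis applies to $a$ whenever he is exposed. We may thus assume that he is not exposed in round $s$.

Consider an auxiliary run in which $a$ never pays. Stop it when he is first exposed or called, and let $\mathcal E$ be the event that this never happens. On $\mathcal E$, in every round $u\le s$ the first $\lceil y_u^{\ell-1}\rceil$ agents stand in front of $a$ and offer $F$. Moreover, $h\kappa_s$ agents in front of him are called in total. Counting departures gives

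$$h\kappa_s+\sum_{u=1}^sS_u\big(\lceil y_u^{\ell-1}\rceil\big)<y_s^\ell .$$

So $\mathbb P[\mathcal E]$ is at most the right side of (4).

Give $a$ separate coins, independent of the auxiliary run. The real run agrees with the auxiliary one until he pays. Call his cost minus $F$ his *excess*. On $\mathcal E$ it is at least $-F$. Outside $\mathcal E$, condition on the auxiliary run up to the stop. If $a$ pays before the stop, his excess is $0$. The remaining contribution depends on how the run stops.

1. Suppose it stops by a call. He is still unpaid with probability at least $p^{s-1}$, and then his expected excess is $Q'\epsilon$.
2. Suppose it stops by exposure in round $u<s$. He pays nothing in rounds $s-1,\dots,u$ with probability at least $p^{s-u}$. By induction his expected excess is then at least $Q'\epsilon p^{u-1}/(u+1)$. If he pays in round $u$, it is $0$.

In both cases the conditional expected excess is at least $e=Q'\epsilon p^{s-1}/s$. Since $e+F\le Q'$, the overall expected excess is at least

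$$e-(e+F)\,\mathbb P[\mathcal E]\ge Q'\epsilon p^{s-1}\Big(\frac1s-\frac1{s(s+1)}\Big).$$

This is (5). ∎

Condition (4) says that the thresholds follow recursion (1) with a safety margin. The next theorem shows that the margins can be chosen so that their total relative effect is small, however many rounds and steps there are.

**Theorem 2.** *Let $\eta=70\sqrt{\ln(3/(\epsilon q))/h}$. In round $s$ of $\mathbb L(h)$, for every $\ell\ge1$, an agent with fewer than $(1-3\eta)h\beta_s^\ell$ agents in front of him has $F$ as his only offer of depth $\ell$.*

We prove it in Appendix A. It remains to convert thresholds into revenue.

**Lemma 3.** *Let $\ell\ge1$, $K'>0$ and $b_s=\lceil K'\beta_s^\ell\rceil$. Suppose that in each round $s$ of $\mathbb L(h)$, the agents in the first $b_s$ places always offer $F$.*

1. *If the population is large and $b_s\le K\beta_s^\ell$ for all $s$, the revenue is at least $FK'q\sum_s\beta_s^\ell$.*
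2. *With pooled capacity and any $n$, the revenue is at least $(1-1/\sqrt{qK'})\,F\Phi_\ell(n,K')$.*

*Proof.* In the first part, $n\ge h\kappa_w+2\sum_sb_s$. If some round $s$ starts with fewer than $b_s$ agents, then at least $\sum_ub_u$ agents have already paid. So in every run at least $\sum_sS_s(b_s)$ agents pay, and the bound follows by taking expectations.

In the second part, nobody is called before the last payments. Define

$$Z_{s-1}=Z_s-S_s(\min(Z_s,b_s)),\qquad z_{s-1}=z_s-q\min(z_s,b_s),\qquad Z_w=z_w=n.$$

The first update is nondecreasing in $Z_s$, so at most $Z_0$ agents remain unpaid. The second update is $1$-Lipschitz, and it is the conditional mean of the first. The conditional variance of $Z_{s-1}$ is $pq\min(Z_s,b_s)$. Therefore

$$\mathbb E(Z_{s-1}-z_{s-1})^2\le\mathbb E(Z_s-z_s)^2+\mathbb E[Z_s-Z_{s-1}].$$

Put $R=n-\mathbb EZ_0$ and $\bar R=n-z_0\ge\Phi_\ell(n,K')$. Summing over $s$ gives $(R-\bar R)^2\le R$, whence $R\ge\bar R-\sqrt{\bar R}$. If $n>K'$, then $\bar R\ge qK'$ and we are done. If $n\le K'$, all agents offer in every round and $R=\bar R$. ∎

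We can now prove the main result.

**Theorem 3 (Optimality of Lottery).** *Let $K\ge k+1$, $h=\lfloor K\rfloor-1$ and*

$$\delta=220\sqrt{\frac{\ln(3K)}{qK}} .$$

*Let $w,\ell\ge1$. In every profile of $\mathbb L(h)$ of depth $\ell$, an agent with fewer than $(1-\delta)K\beta_s^\ell$ agents in front of him in round $s$ offers $F$. If the capacity is pooled or the population is large, the revenue is at least $(1-\delta)F\Phi_\ell(n,K)$.*

*Proof.* Assume $\delta<1$ and put $\delta_0=\delta/220$. Then $K>48400$, so $h>K-2$ gives $h\ge0.9999K$ and $h\ge(1-\delta_0)K$. Since $\epsilon\ge1/K$, we have $\ln(3/(\epsilon q))\le\ln(3K)/q$. Hence $3\eta\le211\delta_0$.

Let $K'=(1-212\delta_0)K$. By Theorem 2, all agents with fewer than $K'\beta_s^\ell$ agents in front of them offer $F$. Note that $K/28\le K'\le K-1$.

For a large population, apply the first part of Lemma 3. For pooled capacity, apply the second part, with $1/\sqrt{qK'}\le6\delta_0$. The function $\Phi_\ell$ is homogeneous of degree one. It is nondecreasing in $n$, because $D_0$ is $1$-Lipschitz in $n$. Thus $\Phi_\ell(n,K')\ge(K'/K)\Phi_\ell(n,K)$, and the total relative loss is at most $218\delta_0$. ∎

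Say that a mechanism achieves *full compliance at depth $\ell$* if, in every profile of depth $\ell$, all agents offer $F$ in the opening round.

**Corollary 1.** *Let the capacity be pooled and $n\ge K$. Full compliance at depth $\ell$ requires $\binom{w+\ell-1}{w}\ge n/K$. In particular, it requires $w+\ell>\log_2(n/K)$, and $\ell\ge n/K$ if $w=1$. If $p\le1/2$, $K\ge k+1$ and $\delta\le1/2$, Lottery achieves it with $w=\ell=\lceil\log_2(n/K)\rceil+2$.*

*Proof.* Theorem 1 gives $n\le K\beta_w^\ell\le K\binom{w+\ell-1}{w}$. Conversely, for $q\ge1/2$,

$$\beta_w^w\ge\sum_{j=0}^{w-1}\binom{w+j-1}{j}2^{-j}=2^{w-1}.$$

The equality holds because a fair coin shows $w$ heads before $w$ tails with probability $1/2$. So $(1-\delta)K\beta_w^w\ge n$, and Theorem 3 applies. ∎

### 3.3 $w$-Fines: Lottery Without Dilution

We now measure how far the mechanism solved in [1] is from the optimum.

**Proposition 1.** *Consider $w$-Fines with a large population and $\ell\ge1$.*

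1. *There is $c>0$, depending only on $p$ and $Q/F$, such that for all $k,w,\ell$ every profile of depth $\ell$ has revenue at least $c\,F\Phi_\ell(n,K)$.*
2. *Fix $p,Q/F,w,\ell$ and let $k\to\infty$. The least revenue of a profile of depth $\ell$ is $(F/Q+o(1))\,F\Phi_\ell(n,K)$.*

*Proof.* The first part is proved in Appendix B. In the second part, the lower bound follows from Theorem 2 with $h=k$ and Lemma 3.

For the upper bound we use level-$\ell$ play. We claim that for every $\gamma>0$ and large $k$, nobody with at least $(\beta_s^\ell+\gamma)k$ agents in front of him offers $F$ in round $s$. This is clear for $\ell=0$.

Apply the claim for $\ell-1$ with $\gamma/(2w)$. If such an agent never pays, he is called only if

$$ks+\sum_{u\le s}S_u\Big(\big\lceil(\beta_u^{\ell-1}+\gamma/(2w))k\big\rceil\Big)>(\beta_s^\ell+\gamma)k.$$

The left side has mean at most $(\beta_s^\ell+\gamma/2)k+w$ and variance $O(k)$, so this has probability $o(1)$. His least expected cost is then below $F$, and Lemma 1 proves the claim. The revenue is therefore at most $(1+o(1))Fkq\sum_s\beta_s^\ell$. ∎

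By (2), the guaranteed revenue of $w$-Fines at a fixed depth $\ell$ grows as $w^{\ell+1}$. Each further step of reasoning adds one to the exponent, and no mechanism has a better exponent.

### 3.4 Entering Agents

In the general Queue of [1], a cohort of $x$ agents enters in each round. An agent can pay and be prosecuted only during his first $T$ rounds, and at most $k$ processes start per round. Our definitions apply to this setting unchanged.

**Proposition 2.** *With entering agents, every mechanism has a profile of depth $\ell$ whose revenue in each round is at most $kQ\,M_\ell(T)$. If $K\ge k+1$ and $x$ is sufficiently large, some mechanism collects at least $(1-\delta)kQ\,M_\ell(T)$ from each cohort that completes $T$ rounds, in every profile of depth $\ell$.*

*Proof.* Use the per-round numbers $\beta$. For $d\le s$, let $A_{s,d}$ be the expected sum of offers in round $s$ by the agents whose time runs out by the end of round $d$. Repeat the induction of Theorem 1 with the bounds $A_{s,d}\le kQ\beta^\ell_{s-d+1}$ for all $d$ at once. The profiles constructed there do not depend on $d$, and for these agents (3) becomes

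$$kQ(r-d+1)+q\sum_{u=d}^rkQ\beta^{\ell-1}_{u-d+1}=kQ\beta^\ell_{r-d+1}.$$

Taking $d=\max(1,s-T+1)$ covers everybody present in round $s$. The revenue of that round is thus at most $kQq\beta_T^\ell=kQ\,M_\ell(T)$.

For the construction, run a separate Lottery with pooled capacity $k$ and $T$ rounds for each such cohort. At most one draw takes place in any round. The proof of Lemma 2 works at every history, so the other cohorts do not affect it, and Theorem 3 applies. ∎

### 3.5 Division Problem

The Division problem of [1] asks how often to sort the offenders and whether to split them into groups. Splitting is itself a mechanism. Under the assumptions of Theorem 3, a single Lottery therefore guarantees at least a $1-\delta$ share of what any splitting guarantees.

If $p$ is held fixed, more rounds bring both more feedback and more chances to remember. To isolate the feedback, we fix the probability $p_*=p^w$ of forgetting throughout the whole period. With pooled capacity and a large population, the optimal revenue divided by $kQ$ tends to $M_\ell(w)$ as $k\to\infty$.

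**Proposition 3.** *Fix $p_*\in(0,1)$ and let $p=p_*^{1/w}$. For every $\ell\ge1$, the value $M_\ell(w)$ strictly increases with $w$, and*

$$\lim_{w\to\infty}M_\ell(w)=\sum_{j=1}^{\ell}\frac{\ln^j(1/p_*)}{j!}.$$

*In contrast, $\lim_{\ell\to\infty}M_\ell(w)=1/p_*-1$ for every $w$.*

*Proof.* We have $1+M_\ell(w)=\mathbb P[X\le\ell]/p_*$, where $X$ is negative binomial with generating function

$$\Big(\frac{p}{1-qz}\Big)^w=\exp\Big(w\sum_{j\ge1}\frac{q^j}{j}(z^j-1)\Big).$$

This gives the limit in $\ell$. It also shows that $X$ is a sum of independent jumps, whose number is Poisson with mean $\ln(1/p_*)$. A jump equals $j\ge1$ with probability proportional to $q^j/j$.

As $w$ grows, $q$ falls, and the jumps decrease strictly in the likelihood ratio order. Hence $\mathbb P[X\le\ell]$ strictly increases. The limit in $w$ follows termwise from $wq\to\ln(1/p_*)$. ∎

In this comparison, frequent sorting helps at every finite depth, and the benefit vanishes as the depth grows. Table 1 shows the values for $p_*=1/16$, which corresponds to the default parameters $p=1/2$ and $T=4$ of [1].

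| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell\to\infty$ |
|---|---|---|---|---|---|
| $w=1$ | 0.94 | 1.82 | 2.64 | 3.41 | 15 |
| $w=2$ | 1.50 | 3.19 | 4.88 | 6.46 | 15 |
| $w=4$ | 2.00 | 4.50 | 7.00 | 9.19 | 15 |
| $w\to\infty$ | 2.77 | 6.62 | 10.17 | 12.63 | 15 |

*Table 1. The value $M_\ell(w)$ for $p^w=1/16$.*

## 4 Conclusion

We determined, asymptotically in the capacity, the revenue that $\ell$ steps of reasoning can guarantee. A public queue with a lottery attains it at all depths simultaneously. In the regimes of Theorem 3 and Proposition 2, donations, private messages and adaptive reordering can improve only lower-order terms.

The constants in Theorems 2 and 3 are not optimized, and these theorems are informative only for large $K$. For concrete parameters, Lemma 2 gives thresholds directly from binomial quantiles. The construction also relies on risk neutrality and exact optimization, since the incentive in (5) can be very small.

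*Future work:* We have not treated populations of mixed depths, or reasoning by forward induction. For mechanisms with private messages, we do not know whether Theorem 1 persists when each agent must keep one conjecture throughout the game.

## A Proof of Theorem 2

We construct thresholds satisfying (4). For $\ell\ge1$ let

$$v_s^\ell=\kappa_s+q\sum_{u<s}\beta_u^{\ell-1}=\beta_s^\ell-q\beta_s^{\ell-1}.$$

Both $\beta_s^\ell$ and $v_s^\ell$ are nondecreasing in $s$ and $\ell$. Also $v_1^\ell=1$ and $v_s^\ell\ge p\beta_s^\ell$.

Take positive parameters with $\zeta+\theta_0+2\eta\le1$, and put

$$\theta(v)=\theta_0+\eta v^{-1/8},\qquad y_s^\ell=h\big(\zeta\kappa_s+\theta(v_s^\ell)\beta_s^\ell\big).\tag{6}$$

Then $\theta_0h\beta_s^\ell\le y_s^\ell\le(1-\eta)h\beta_s^\ell$. In particular, the probability in (4) is zero for $\ell=1$.

From now on fix $s$ and $\ell\ge2$, and write

$$v_u=v_u^\ell,\quad v=v_s,\quad N=N_s^\ell,\quad t=h\kappa_s+qN-y_s^\ell,\quad V=pqN.$$

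**Lemma 4.** $\displaystyle t\ge h\Big(\zeta q\sum_{u\le s}\kappa_u+\frac\eta7v^{7/8}\Big)$.

*Proof.* We use (1), together with $\theta(v_u^{\ell-1})\ge\theta(v_u)$ and $1-\zeta\ge\eta+\theta(v_1)$. They give

$$\frac th-\zeta q\sum_{u\le s}\kappa_u\ \ge\ \eta\kappa_s+(\theta(v_1)-\theta(v))\kappa_s+q\sum_{u<s}(\theta(v_u)-\theta(v))\beta_u^{\ell-1}.$$

After summation by parts, the last two terms equal

$$\sum_{i=2}^s(\theta(v_{i-1})-\theta(v_i))\Big(\kappa_s+q\sum_{u<i}\beta_u^{\ell-1}\Big).$$

The second factor is at least $v_i$. So this sum is at least $\int_1^v-x\theta'(x)\,dx=\frac\eta7(v^{7/8}-1)$. Since $\kappa_s\ge1$, the lemma follows. ∎

Bennett's inequality [14] concerns a sum of independent centred variables, each at most $1$, with total variance $V$. The sum exceeds $t>0$ with probability at most $\exp(-Vg(t/V))$, where $g(x)=(1+x)\ln(1+x)-x$. Since $g(x)\ge\frac x2\ln(1+x)$, condition (4) follows from

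$$\frac t2\ln\Big(1+\frac tV\Big)\ \ge\ L:=\ln\frac{s(s+1)}{\epsilon p^{s-1}}.\tag{7}$$

To verify (7), define

$$\tau=q\sum_{u\le s}\kappa_u+v^{7/8},\qquad W=pq\sum_{u\le s}\beta_u^{\ell-1},\qquad H=\tau\ln(1+\tau/W).$$

**Lemma 5.** $1+(s-1)\ln(1/p)\le24H$.

*Proof.* Since $W\le p\beta_s^\ell\le v$ and $v\ge1$,

$$H\ge v^{7/8}\ln(1+v^{-1/8})\ge v^{3/4}\ln2\ge\tfrac12.\tag{8}$$

This settles $s=1$. For $s\ge2$ it suffices to show $H\ge s\ln(1/p)/22$.

Let $\lambda=\ln(1+1/p)$. We have $q\lambda\ge\frac12\ln(1/p)$. This is clear for $p\le1/2$, and otherwise it follows from $\ln(1/p)\le2q\ln2$. So it is enough to prove $H\ge qs\lambda/11$. Note that $\tau\ge qs$. We distinguish three cases.

1. Let $\ell=2$. Then $W\le p\tau$, so $H\ge qs\lambda$.

2. Let $\ell\ge3$ and $v<p^{-1/2}$. Since $s\ge2$, we have $\beta_1^\ell=1+q\beta_1^{\ell-1}\le v$. Hence
$$\beta_s^\ell=\sum_{j=0}^{\ell-1}q^jv_s^{\ell-j}\le v\beta_1^\ell\le v^2 .$$
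Thus $\tau/W\ge p^{-1}v^{-9/8}\ge p^{-7/16}$, and $H\ge qs\ln(1+p^{-7/16})\ge\frac7{16}qs\lambda$.

3. Let $\ell\ge3$ and $v\ge p^{-1/2}$. Here $\beta_u^{\ell-1}\ge qu$, so $v\ge q^2s^2/4$. By (8), $H\ge\frac{\ln2}{2}qs\,p^{-1/8}$. Moreover,
$$\lambda\le\ln2+\ln(1/p)\le3.64\,p^{-1/8}.$$
Together these give $H\ge qs\lambda/11$. ∎

*Proof of Theorem 2.* We may assume $\eta<1/3$. Choose $\zeta=\eta$ and $\theta_0=1-3\eta$ in (6), and let $\Lambda=\ln(3/(\epsilon q))>1$.

Since $\eta h\ge1$, we have $\lceil y_u^{\ell-1}\rceil\le h\beta_u^{\ell-1}$, and so $V\le hW$. Lemma 4 gives $t\ge\eta h\tau/7$. By concavity of the logarithm,

$$\frac t2\ln\Big(1+\frac tV\Big)\ge\frac{\eta h\tau}{14}\ln\Big(1+\frac{\eta\tau}{7W}\Big)\ge\frac{\eta^2h}{98}H=50\Lambda H.$$

On the other hand, $s+1\le\frac2q\exp(q(s-1)/2)$ and $q\le\ln(1/p)$. With Lemma 5 this gives

$$L\le2\Lambda+2(s-1)\ln(1/p)\le48\Lambda H.$$

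So (7) holds, and Lemma 2 completes the proof. ∎

## B Proof of Proposition 1, Part 1

Here $h=k$, $\kappa_s=s$ and $\epsilon=1-F/Q$. In (6) choose $\zeta=1/2$ and $\theta_0=\eta^2$, where $\eta\le1/5$ will be fixed below. For $\ell\ge2$, Lemma 4 gives

$$t\ge k\big(qs^2/4+\eta v^{7/8}/7\big).$$

Since $qN=t+y_s^\ell-ks$ and $p\beta_s^\ell\le v$, we have $V\le t+k\theta(v)v\le8t+k\eta^2v$. Hence

$$\frac t2\ln\Big(1+\frac tV\Big)\ge\frac{t^2}{2(9t+k\eta^2v)}\ge\min\Big(\frac{qs^2}{144},\frac{v^{3/4}}{196}\Big).$$

As $v\ge q\binom s2$, the right side grows at least as $s^{3/2}$, while $L$ grows linearly in $s$. So (7) holds for all $s>s_0$, where $s_0$ depends only on $p$ and $\epsilon$, and not on $\eta$.

Now set $\eta=p^{s_0}/5$. The explicit formula for $\beta$ gives $\beta_s^\ell\le\sum_{u\le s}p^{-u}\le sp^{-s}$. For $s\le s_0$ we thus have $y_s^\ell\le ks$, and the probability in (4) is zero.

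By Lemma 2, agents with fewer than $\eta^2k\beta_s^\ell$ agents in front of them offer $F$. Since $k\beta_s^\ell\ge1$ and $\eta^2\le1/2$, we have $\lceil\eta^2k\beta_s^\ell\rceil\le k\beta_s^\ell$. The first part of Lemma 3 with $K'=\eta^2k$ gives the statement with $c=\eta^2F/Q$. ∎
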